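# Global Convergence of the Variational Bayes Algorithm for Mixing Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a mixture of known densities, the variational Bayes algorithm is known to find the correct mixing coefficients in large samples if it is started close to them. We give a necessary and sufficient condition for it to do so from all starting values. The condition covers every Dirichlet prior and needs no moment assumptions. When it holds, $O(\log n)$ iterations bring the algorithm within $O(1/n)$ of the maximum likelihood estimator. When it fails, there are fixed points that discard true components; in the nondegenerate case we count them exactly and determine their stability. For every prior we also show, in finite samples, that the region of convergence contains a Kullback–Leibler ball with radius of order $\log n$, and that the coefficient of $\log n$ is best possible.

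## 1 Introduction

Wang and Titterington [1] proved that the variational Bayes iteration for mixing coefficients converges locally in large samples, to a limit within $O(1/n)$ of the maximum likelihood estimator (MLE). They extended this to normal mixtures in [2]. General sufficient conditions for local or global contraction of coordinate ascent have since been given by Bhattacharya, Pati and Yang [3] and by Caprio, Corenflos and Power [4]. Awasthi and Risteski [5] obtained global results for topic models after a long-document simplification that removes the prior and the digamma function from the updates. These terms matter, however. The digamma function lowers counts by about one half [6], and variational methods have been seen to prune components that are really present [7]. Thresholds in the Dirichlet parameter are known for the emptying of *redundant* components at the global variational optimum [8, 9], but they do not say when the algorithm loses a *true* component.

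Here we answer that question for the model of [1]. We first replace the unspecified neighbourhood of [1] by an explicit region that eventually contains every interior starting value (Theorem 1). Our main result, Theorem 2, characterises convergence from all starting values by finitely many inequalities between expected likelihood ratios and one function of the prior. For symmetric priors it gives each mixture an exact critical Dirichlet parameter, always smaller than $1/2$. Theorem 3 finds all the fixed points, and Section 6 shows that Theorem 1 is sharp.

## 2 The model and the variational iteration

Let $p_1,\dots,p_m$ be known densities and let $p(y|\Theta)=\sum_s\theta_sp_s(y)$, where $\Theta$ lies in the closed probability simplex $\Omega$. The prior is $\mathcal D(a_1,\dots,a_m)$ with all $a_s>0$, and we put $\alpha=\max(1,a_1,\dots,a_m)$. With $\psi$ the digamma function, the algorithm of [1] alternates the updates
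$$r_{is}\propto p_s(y_i)\,e^{\psi(a_s+n\theta_s)},\qquad \theta_s=\frac1n\sum_{i=1}^n r_{is}.$$
The variational posterior is $\mathcal D(\{a_s+n\theta_s\})$, whose mean is $\Theta+O(1/n)$.

Let $\nu_i\neq0$ be any positive multiple of $(p_1(y_i),\dots,p_m(y_i))^T$, and define
$$L_n(v)=\frac1n\sum_i\log (v\cdot\nu_i),\quad c_n(v)=\frac1n\sum_i\frac{\nu_i}{v\cdot\nu_i},\quad \Psi_n(v)=\frac1n\sum_i\frac{\nu_i\nu_i^T}{(v\cdot\nu_i)^2}.$$
Put $g_s(x)=e^{\psi(a_s+x)}$ and $h_s(x)=x/g_s(x)$. The iteration is $\Theta^{(k+1)}=\Phi_n(\Theta^{(k)})$, where
$$\Phi_n=M_n\circ G_n,\qquad (G_n\Theta)_s=g_s(n\theta_s)/n,\qquad M_n(v)_s=v_s\,c_{n,s}(v).$$
Here $M_n$ is the EM map, which takes values in $\Omega$. Hence a vector $\Theta\ge0$ is a fixed point in $\Omega$ if and only if
$$c_{n,s}(G_n\Theta)=h_s(n\theta_s),\qquad s=1,\dots,m.\tag{1}$$
We write $h(n\Theta)$ for the vector of right-hand sides. The prior will enter our criterion through
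$$\kappa(a)=\sup_{x>0}\,x\,e^{-\psi(a+x)},\qquad \kappa_s=\kappa(a_s),\qquad\bar\kappa=\max_s\kappa_s .$$
The next two lemmas are proved in Appendix A. Throughout, $|\cdot|$ is the Euclidean norm.

**Lemma 1.** *(a) We have $0<g_s'<1$ and $x-\frac12<g_s(x)<x+a_s$. As $x\to\infty$, $g_s'\to1$, $h_s\to1$ and $h_s'=O(x^{-2})$.*

*(b) If $a_s\ge\frac12$, then $h_s'>0$ and $\kappa_s=1$. If $a_s<\frac12$, there is $x_s>0$ such that $h_s'>0$ on $[0,x_s)$, $h_s'<0$ on $(x_s,\infty)$, and $\kappa_s=h_s(x_s)>1$.*

*(c) On $(0,\frac12]$, $\kappa$ decreases strictly and continuously from $\infty$ to $1$.*

**Lemma 2.** *There is a function $F_n(\Theta)=L_n(G_n\Theta)+O(n^{-1}\log n)$ on $\Omega$, with implied constant depending only on the prior, such that for $n\ge\alpha$*
$$F_n(\Phi_n\Theta)-F_n(\Theta)\ge\tfrac14|\Phi_n\Theta-\Theta|^2 .$$

## 3 The region of convergence in finite samples

In this section the data are arbitrary. We assume that the MLE $\bar\Theta$ has positive coordinates, so that $c_{n,s}(\bar\Theta)=1$ for all $s$. Put
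$$w=\min_s\bar\theta_s,\qquad \Xi=\operatorname{diag}(\bar\Theta),\qquad S=\Xi^{1/2}\Psi_n(\bar\Theta)\Xi^{1/2},\qquad \|x\|^2=\sum_s x_s^2/\bar\theta_s .$$
Let $\lambda$ be the smallest eigenvalue of $S$, assumed positive. As in [1], Schwarz's inequality $(x\cdot\nu_i)^2\le(\bar\Theta\cdot\nu_i)\sum_sx_s^2\nu_{is}/\bar\theta_s$ gives $S\le I$. With $f(t)=t-1-\log t$, let
$$D(v)=\sum_s\bar\theta_sf(v_s/\bar\theta_s).$$
On $\Omega$ this is the Kullback–Leibler divergence $\sum_s\bar\theta_s\log(\bar\theta_s/v_s)$.

**Theorem 1.** *Let $D_0=D(\Theta^{(0)})$, and suppose that*
$$n\ge4\cdot10^4\,\alpha\,\lambda^{-3}w^{-2}e^{D_0/w}.\tag{2}$$
*Then the iterates converge to a fixed point $\hat\Theta$, which is the same for all such starting values. Moreover,*
$$\|\hat\Theta-\bar\Theta\|\le\frac{2\alpha}{\lambda wn},\qquad \|\Theta^{(k)}-\hat\Theta\|\le\Big(1-\frac\lambda2\Big)^{k-k_0}\quad\text{for }k\ge k_0=\frac{10^4D_0}{\lambda^3w}.$$

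*Proof.* We first work near $\bar\Theta$. Let $\eta=\lambda/10$ and $\rho=\eta\sqrt w$. If $\|v-\bar\Theta\|\le\rho$, all the ratios $v_s/\bar\theta_s$ and $v\cdot\nu_i/\bar\Theta\cdot\nu_i$ lie in $[1-\eta,1+\eta]$. The matrix
$$\Xi^{-1/2}\nabla M_n(v)\,\Xi^{1/2}=\operatorname{diag}(c_n(v))-\operatorname{diag}(v_s/\bar\theta_s)\,\Xi^{1/2}\Psi_n(v)\Xi^{1/2}$$
therefore differs from $I-S$ in operator norm by at most
$$\frac{\eta}{1-\eta}+\frac{\eta}{(1-\eta)^2}+\Big\{\frac1{(1-\eta)^2}-1\Big\}\le5\eta=\frac\lambda2 .$$
So $M_n$, which fixes $\bar\Theta$, is $(1-\lambda/2)$-Lipschitz on this ball. By Lemma 1(a), $G_n$ is $1$-Lipschitz and, since $m\le1/w$,
$$\|G_n\Theta-\Theta\|\le\frac{\alpha}{nw}\le\frac{\lambda\rho}4 .$$
On $U=\{\Theta\in\Omega:\|\Theta-\bar\Theta\|\le\rho/2\}$ we thus have
$$\|\Phi_n\Theta-\bar\Theta\|\le(1-\lambda/2)\|\Theta-\bar\Theta\|+\alpha/(nw)\le\rho/2 .$$
Hence $\Phi_n$ is a $(1-\lambda/2)$-contraction of $U$, and its fixed point $\hat\Theta$ satisfies the first bound. It remains to show that the iterates enter $U$ by time $k_0$.

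For $v>0$ define the convex function
$$\Delta(v)=\frac1n\sum_if\Big(\frac{v\cdot\nu_i}{\bar\Theta\cdot\nu_i}\Big)=\sum_sv_s-1+L_n(\bar\Theta)-L_n(v).$$
For each $s$ the weights $\nu_{is}/(n\,\bar\Theta\cdot\nu_i)$ sum to one over $i$. Applying Jensen's inequality with these weights and averaging over $s$ gives $\sum_s\bar\theta_s\log c_{n,s}(v)\ge L_n(\bar\Theta)-L_n(v)$. Equivalently,
$$D(M_nv)\le D(v)-\Delta(v).\tag{3}$$
This is the classical EM inequality of Csiszár and Tusnády [10]. The cost of the variational step $v=G_n\Theta$ is
$$D(v)-D(\Theta)=\sum_s(v_s-\theta_s)+\sum_s\bar\theta_s\log h_s(n\theta_s).\tag{4}$$

Suppose that $\Theta\notin U$ and $D(\Theta)\le D_0$. Then $\|v-\bar\Theta\|\ge\rho/4$. Since $f(1+t)\ge t^2/3$ for $|t|\le\frac12$, we have $\Delta\ge\lambda\rho^2/48=\lambda^3w/4800$ on the sphere of radius $\rho/4$ about $\bar\Theta$. By convexity the same bound holds at $v$.

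Next, $f(t)\ge-1-\log t$ gives $\theta_s\ge we^{-1-D_0/w}\ge1/n$. For $x\ge1$, Lemma 1(a) gives $\log h_s(x)\le-\log(1-\frac1{2x})\le1/x$. So (4) is at most
$$\frac{\alpha+e^{1+D_0/w}}{nw}\le\frac{\lambda^3w}{10^4},$$
by (2). Consequently $D(\Phi_n\Theta)\le D(\Theta)-\lambda^3w/10^4$. As $D\ge0$, the iterates enter $U$ within $k_0$ steps. $\square$

## 4 Global convergence of the iterative procedure

We now take the setting of [1]. The observations are independent draws from $p(y|\Theta^*)$, all $\theta_s^*$ are positive, and the $p_s$ are linearly independent. Normalise $\nu_i$ by $\Theta^*\cdot\nu_i=1$, so that it is bounded, and put
$$L(v)=\mathbb E\log(v\cdot\nu),\qquad c_s(v)=\mathbb E\frac{\nu_s}{v\cdot\nu}.$$
If $L(v)>-\infty$, then $c_s(v)\in(0,\infty]$ and $\sum_{s:v_s>0}v_sc_s(v)=1$. Up to an additive constant, $c_s$ is Lindsay's gradient function [11].

Call $\xi\in\Omega$ an *equilibrium* if $L(\xi)>-\infty$ and $c_s(\xi)=1$ whenever $\xi_s>0$. The point $\Theta^*$ is an equilibrium. The others are the best approximations to the true density that omit some components. Write
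$$B(\xi)=\{s:c_s(\xi)>1\}$$
for the omitted components whose introduction would increase $L$. An equilibrium $\xi\ne\Theta^*$ is a *trap* if
$$c_s(\xi)\le\kappa(a_s)\qquad\text{for all }s.\tag{5}$$
It is a *strict trap* if, in addition, (5) is strict for every $s\in B(\xi)$.

The following lemma is proved in Appendix B.

**Lemma 3.** *(a) An equilibrium $\xi$ is the unique maximiser of $L$ on the face $\{\theta_s=0\text{ for }s\in B(\xi)\}$. There is at most one equilibrium with each support, and $B(\xi)=\emptyset$ only for $\xi=\Theta^*$.*

*With probability 1, (b)–(d) hold for all $v_n\ge0$ that converge, possibly along a subsequence, to a point $\Theta\in\Omega$.*

*(b) $\limsup L_n(v_n)\le L(\Theta)$.*

*(c) If $L(\Theta)>-\infty$, $v_n>0$, and $c_{n,s}(v_n)\to1$ whenever $\theta_s>0$, then $\Theta$ is an equilibrium.*

*(d) If $\Theta$ is an equilibrium, then $L_n(v_n)\to L(\Theta)$ and $c_{n,s}(v_n)\to c_s(\Theta)$ for all $s$, infinite limits included.*

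*(e) With probability 1, $\bar\Theta\to\Theta^*$ and $\lambda$ tends to a constant $\lambda^*>0$.*

By (e) and Theorem 1, for every prior and all large $n$, the fixed point $\hat\Theta=\bar\Theta+O(1/n)$ attracts every starting value with $D\le w\log n-O(1)$. This covers any fixed interior point. By (3) it also covers the initialisation $M_n(a/\sum_sa_s)$ proposed in [1].

We say that the iteration is *globally convergent* if, with probability 1, for all large $n$ it converges to $\hat\Theta$ from every point of $\Omega$.

**Theorem 2.** *The iteration is globally convergent if and only if there is no trap. More precisely, the following hold with probability 1.*

*(i) If there is no trap, there is a constant $C$ such that, for all large $n$ and all $k$,*
$$\sup_{\Theta^{(0)}\in\Omega}|\Theta^{(k)}-\hat\Theta|\le n^Ce^{-\lambda^*k/3}.$$

*(ii) If $\xi$ is a trap, then along an infinite sequence of sample sizes $\Phi_n$ has fixed points tending to $\xi$.*

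*(iii) If $\xi$ is a strict trap and $r>0$, then for all large $n$ there is a set with nonempty interior in $\Omega$, lying within distance $r$ of $\xi$, that the iterates never leave.*

*Proof.* (i) We show that the iterates spend most of their time near equilibria and are expelled from each wrong one. The plan resembles the invasion arguments of population dynamics [12]. All bounds are uniform in the starting value.

Write $v^{(k)}=G_n\Theta^{(k)}$ and $C_1=1+\log\bar\kappa$. By (3) and (4), for large $n$,
$$D(v^{(k+1)})\le D(v^{(k)})-\Delta(v^{(k)})+C_1 .$$
Since $v_s^{(0)}\ge g_s(0)/n$, we have $D(v^{(0)})\le\log n+O(1)$. Thus $\Delta(v^{(k_1)})\le C_1+1$ for some $k_1\le\log n+O(1)$. As $L_n(\bar\Theta)\ge L_n(\Theta^*)=0$, Lemma 2 gives a constant $C_2$ such that $F_n(\Theta^{(k)})\ge-C_2$ for all $k\ge k_1$. Also $F_n$ is bounded above, because $\nu$ is bounded. Hence
$$\sum_{k\ge k_1}|\Theta^{(k+1)}-\Theta^{(k)}|^2=O(1).\tag{6}$$

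Surround the equilibria by open balls of radius $r$. Take $r$ so small that the balls are at least $r$ apart and the ball about $\Theta^*$ stays away from the boundary of $\Omega$. Every other equilibrium $\xi$ has an index $s$ with $c_s(\xi)>\kappa_s$. By Lemma 3(d), after reducing $r$, there is $\beta>1$ such that $c_{n,s}(G_n\Theta)\ge\beta\kappa_s$ on the ball about $\xi$ for all large $n$. While $\Theta^{(k)}$ is in that ball,
$$n\theta_s^{(k+1)}\ge\beta\kappa_s\,g_s(n\theta_s^{(k)})\ge\beta\max\{n\theta_s^{(k)},g_s(0)\}.$$
Since $n\theta_s\le n$, each visit lasts $O(\log n)$ steps.

We claim that there is $\delta>0$ such that, for large $n$, $|\Phi_n\Theta-\Theta|\ge\delta$ whenever $\Theta$ is outside all the balls and $F_n(\Theta)\ge-C_2$. Otherwise some subsequence of such points $\Theta_n$ has $\Phi_n\Theta_n-\Theta_n\to0$ and converges to a point $\Theta$ outside the balls. Then $L(\Theta)\ge-C_2$ by Lemma 3(b), and $c_{n,s}(G_n\Theta_n)\to1$ whenever $\theta_s>0$. Lemma 3(c) makes $\Theta$ an equilibrium, which is a contradiction.

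By (6), after time $k_1$ only boundedly many iterates lie outside the balls, and only boundedly many steps jump between balls. The number of visits is therefore bounded, and the ball about $\Theta^*$ is reached in $O(\log n)$ steps. On that ball $D$ is bounded, so Theorem 1 completes the proof of (i).

(ii) Let $A$ be the support of $\xi$ and put $V_i=\nu_i/(\xi\cdot\nu_i)$. The coordinates of $V$ in $A$ are bounded, and the others are integrable by (5). Put $Z_n=\sqrt n\{c_n(\xi)-c(\xi)\}$. Appendix C provides a constant $C_0$ such that, for every $K$, almost surely infinitely many $n$ satisfy
$$|Z_{n,A}|\le C_0,\qquad Z_{n,s}\le-K\quad(s\notin A).\tag{7}$$

We seek a solution of (1) of the form $\Theta=\xi+d/\sqrt n$, with $d$ in the compact convex set
$$\mathcal K_n=\{d:\ |d_A|\le R,\ \ 0\le d_s\le u_s\text{ for }s\notin A\}.$$
Here $u_s=x_s/\sqrt n$ if $a_s<\frac12$, and $u_s=1$ otherwise. Let $v=G_n\Theta=\Theta+O(1/n)$ and
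$$X(d)=\sqrt n\,\{c_n(v)-h(n\Theta)\}.$$
Then $c_n(v)=n^{-1}\sum_iV_i/(1+t_i)$, where $t_i=(v-\xi)\cdot V_i$. Because $v_s>\xi_s$ off $A$, there is a constant $C_R$ such that, for large $n$,
$$\frac1{1+t_i}\le1+\frac{C_R}{\sqrt n},\qquad\Big|\frac{t_i}{1+t_i}\Big|\le\min\Big(1,\frac{C_R|V_i|}{\sqrt n}\Big).\tag{8}$$

For $s\in A$ the moments $\Gamma_{st}=\mathbb EV_sV_t$ are finite and $h_s(n\theta_s)=1+O(1/n)$. Expanding $1/(1+t_i)=1-t_i+t_i^2/(1+t_i)$ gives, uniformly on $\mathcal K_n$,
$$X_A(d)=Z_{n,A}-\Gamma d+o(1).$$
Indeed, by (8) the last term of the expansion contributes at most a constant times $n^{-1}\sum_i|V_i|\min(1,C_R|V_i|/\sqrt n)$. This tends to zero by the strong law and dominated convergence. The block $\Gamma_{AA}$ is positive definite. So we can fix $R$, independently of $K$, such that $d_A\cdot X_A(d)<0$ whenever $|d_A|=R$, (7) holds and $n$ is large.

For $s\notin A$ we have $X_s>0$ when $d_s=0$. When $d_s=u_s$, Lemma 1 gives $h_s(n\theta_s)\ge\kappa_s-\alpha/\sqrt n$. Then (5), (7) and (8) give $X_s\le-K+\bar\kappa C_R+\alpha$, which is negative for a suitable $K$.

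By Brouwer's theorem, some $d\in\mathcal K_n$ equals the projection of $d+X(d)$ onto $\mathcal K_n$. Thus $X(d)$ lies in the outward normal cone at $d$. The signs just found exclude every boundary point, so $X(d)=0$. This is a fixed point within $O(n^{-1/2})$ of $\xi$.

(iii) For $s\in B=B(\xi)$ we have $1<c_s(\xi)<\kappa_s$, so $x_s$ exists. By Lemma 3(d) we may reduce $r$ so that, for large $n$, $c_{n,s}(G_n\Theta)\le\kappa_s$ whenever $s\in B$ and $|\Theta-\xi|<r$. By Lemma 3(a) and the upper semicontinuity of $L$, there is $\delta>0$ such that $L<L(\xi)-\delta$ at all points of the face $\{\theta_B=0\}$ at distance at least $r$ from $\xi$. Define
$$T_n=\{\Theta\in\Omega:\ F_n(\Theta)\ge L(\xi)-\delta,\ \ n\theta_s\le x_s\text{ for }s\in B\}.$$
By Lemma 3(b), $T_n$ lies within distance $r$ of $\xi$ for large $n$. If $\Theta\in T_n$ and $s\in B$, then
$$n(\Phi_n\Theta)_s\le g_s(x_s)\kappa_s=x_s .$$
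Together with Lemma 2, this shows that $\Phi_n(T_n)\subset T_n$. Finally, for large $n$,
$$T_n\supset\{\Theta\in\Omega:\ \Theta\ge e^{-\delta/2}\xi,\ \ n\theta_s\le x_s\text{ for }s\in B\},\tag{9}$$
because such points have $G_n\Theta\ge e^{-2\delta/3}\xi$ and so $L_n(G_n\Theta)\ge L_n(\xi)-2\delta/3$. The set in (9) has nonempty interior. $\square$

Lemma 1(c) now gives the exact threshold for symmetric priors.

**Corollary 1.** *Let $a_1=\dots=a_m=a$, and put*
$$c_*=\min_{\xi}\max_sc_s(\xi)\in(1,\infty],$$
*where the minimum is over equilibria other than $\Theta^*$ and is $\infty$ if there are none. Define $a_*\in[0,\frac12)$ by $\kappa(a_*)=c_*$, with $a_*=0$ if $c_*=\infty$. The iteration is globally convergent if and only if $a>a_*$.*

*Remark 1.* The proofs use the sampling model only through the identities $c_s(\Theta^*)=1$ and the linear independence of the coordinates of $\nu$. They therefore cover misspecified models whose best-fitting weights are positive.

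## 5 The number and stability of the fixed points

Call a trap $\xi$ *nondegenerate* if $c_s(\xi)\notin\{1,\kappa_s\}$ whenever $\xi_s=0$.

**Theorem 3.** *Suppose that all traps are nondegenerate. With probability 1, for all large $n$, $\Phi_n$ has exactly*
$$1+\sum_{\text{traps }\xi}2^{|B(\xi)|}$$
*fixed points, and every sequence of iterates converges to one of them. Apart from $\hat\Theta$, there is one for each trap $\xi$ and each choice of roots $z_s^0$ of*
$$h_s(z)=c_s(\xi),\qquad\text{for those $s$ with }\xi_s=0.\tag{10}$$
*This fixed point tends to $\xi$, with $n\theta_s\to z_s^0$. Its number of unstable directions is the number of indices for which the larger of two roots is chosen. In particular, the attracting fixed points are $\hat\Theta$ and exactly one for each trap.*

*Proof.* By Lemma 1(b), equation (10) has one root if $c_s(\xi)<1$, and $h_s'>0$ there. If $s\in B(\xi)$ it has two, with $h_s'>0$ at the smaller and $h_s'<0$ at the larger.

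We first locate all fixed points. Let fixed points $\Theta_n$ converge to $\xi$ along a subsequence, and put $v_n=G_n\Theta_n$. By Jensen's inequality and (1),
$$-L_n(v_n)\le\log\sum_s\theta_s^*c_{n,s}(v_n)\le\log\bar\kappa .$$
Lemma 3(b)–(d) and (1) show that $\xi$ is an equilibrium and that $h_s(n\theta_{n,s})\to c_s(\xi)\le\kappa_s$. If $\xi=\Theta^*$, then eventually $\Theta_n=\hat\Theta$, by Theorem 1. Otherwise $\xi$ is a trap; let $A$ be its support. For $s\notin A$ we have $c_s(\xi)\ne1=h_s(\infty)$. Hence $n\theta_{n,s}$ is bounded and accumulates only at roots of (10).

Next fix a trap and a choice of roots. Use the coordinates $z_s=\theta_s$ for $s\in A$ and $z_s=n\theta_s$ for $s\notin A$, and put $z_A^0=\xi_A$. Equation (1) reads $H_n(z)=0$, where $H_n(z)=c_n(G_n\Theta)-h(n\Theta)$.

The vectors $V_i=\nu_i/(\xi\cdot\nu_i)$ are integrable, so $\max_{i\le n}|V_i|=o(n)$ almost surely. For any $z_n\to z^0$ it follows that $\max_{i\le n}|v_n\cdot V_i-1|\to0$. Therefore
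$$\Psi_n(v_n)_{st}\to\Gamma_{st}=\mathbb EV_sV_t\ \text{ if $s$ or $t$ is in }A,\qquad\Psi_n(v_n)_{st}=o(n)\ \text{ otherwise}.\tag{11}$$
By (11) and Lemma 1(a), $H_n(z_n)\to0$ and
$$\nabla H_n(z_n)\to J=-\begin{pmatrix}\Gamma_{AA}&0\\ \Gamma_{A^cA}&\operatorname{diag}(h_s'(z_s^0))\end{pmatrix},$$
which is invertible. As the sequence $z_n$ was arbitrary, $z\mapsto z-J^{-1}H_n(z)$ is a contraction of a fixed small ball about $z^0$ for all large $n$. So $H_n$ has exactly one zero in that ball, and this zero tends to $z^0$. This proves the count.

At this fixed point,
$$\nabla\Phi_n=\{\operatorname{diag}(c_n)-\operatorname{diag}(v)\Psi_n\}\operatorname{diag}(g_s').$$
This matrix is similar to $\operatorname{diag}(c_{n,s}g_s')-\Lambda^{1/2}\Psi_n\Lambda^{1/2}$, where $\Lambda=\operatorname{diag}(v_sg_s')$. Since $v_s=O(1/n)$ off $A$, (11) shows that the latter converges to the block-diagonal matrix with blocks
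$$I-\operatorname{diag}(\xi_A)^{1/2}\,\Gamma_{AA}\operatorname{diag}(\xi_A)^{1/2}\qquad\text{and}\qquad\operatorname{diag}\{1-g_s(z_s^0)h_s'(z_s^0)\}_{s\notin A}.$$
The first block has eigenvalues in $[0,1)$, by Schwarz's inequality as in Section 3. The entries of the second equal $h_sg_s'>0$. They exceed one at the larger roots and are below one at the other roots. As $\Phi_n$ takes values in $\Omega$, restricting it to $\Omega$ removes only a zero eigenvalue. This proves the assertion about stability.

Finally, by Lemma 2 the steps of any sequence of iterates tend to zero. Its limit set is thus a connected set of fixed points, and so is a single point. $\square$

## 6 Sharpness of the region of convergence

Let $R_n$ be the supremum of those $R$ for which all starting values with $D\le R$ lead to $\hat\Theta$.

**Proposition 1.** *Suppose that $\nu_t>0$ almost surely and $\mathbb E(\nu_s/\nu_t)<\infty$ for all $s,t$. If all the $a_s$ are sufficiently small, then $R_n=w\log n+O(1)$ with probability 1.*

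*Proof.* Theorem 1 gives the lower bound. Under the moment condition, $L$ and $c$ are finite on $\Omega$. Fix $s$ and let $\xi$ maximise $L$ on the face $\theta_s=0$. Differentiating towards the vertices of this face gives $c_t(\xi)\le1$ for $t\neq s$. Hence $\xi$ is an equilibrium with $B(\xi)=\{s\}$, and it is a strict trap for small $a_s$.

By (9), $T_n$ contains a point with $\theta_s=x_s/n$ whose other coordinates are bounded away from zero. This point has $D=\bar\theta_s\log n+O(1)$. It remains to minimise over $s$. $\square$

Condition (2) requires a sample size exponential in $1/w$. This is unavoidable even with three components and equal starting weights.

**Proposition 2.** *Fix a symmetric prior with $a<\frac12$, and let $\Theta^{(0)}=(\frac13,\frac13,\frac13)$. For every small $\varepsilon>0$ there is a mixture with $\Theta^*=(0.9-\varepsilon/10,\ 0.1,\ \varepsilon/10)$ such that, for each $n\ge\varepsilon^{-9}$, the following hold with probability at least $1-8e^{-2/\varepsilon}$.*

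*(i) $\bar\Theta=\Theta^*+O(\varepsilon)$ and $w=\varepsilon/10+O(\varepsilon^2)$.*

*(ii) If $n\ge3^{11/\varepsilon}$, the iterates converge to $\Theta^*+O(\varepsilon)$.*

*(iii) If $n\le2^{1/\varepsilon}$, then $\theta_2^{(k)}\ge0.15$ for all large $k$.*

*Proof.* Constants below depend only on $a$. Choose $\eta\in(0,\frac14]$ with $(1+2\eta)/(1-2\eta)<\kappa(a)$. For $y=(\sigma,\tau)\in\{-1,1\}^2$ let
$$p_1=\tfrac14,\qquad p_2=\tfrac14(1+\eta\varepsilon\sigma+\varepsilon^3\tau),\qquad p_3=\tfrac14(1+\eta\sigma),$$
and write $p_v=\sum_sv_sp_s$. By Hoeffding's inequality, with the stated probability all four empirical frequencies $\pi_n(y)$ are within $\varepsilon^4$ of $p_{\Theta^*}(y)$. We work on this event.

We have $\mathrm{KL}(\pi_n\|p_{\bar\Theta})\le\mathrm{KL}(\pi_n\|p_{\Theta^*})=O(\varepsilon^8)$. Pinsker's inequality gives $p_{\bar\Theta}-p_{\Theta^*}=O(\varepsilon^4)$, and comparing the coefficients of $\tau$ and $\sigma$ gives (i). Also $x^T\Psi_n(\bar\Theta)x$ is at least a constant times $\sum_yp_x(y)^2$, and hence a constant times $\varepsilon^6|x|^2$. So $\lambda^{-1}=O(\varepsilon^{-7})$. Since $D_0\le\log3$, Theorem 1 gives (ii).

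For (iii), put $\zeta=(0.8,0.2,0)$, $K(\Theta)=\mathrm{KL}(p_\zeta\|p_\Theta)$ and $e(\Theta)=\varepsilon\theta_2+\theta_3-\varepsilon/5$. Pinsker's inequality and the $\chi^2$ upper bound give
$$\tfrac12\eta^2e(\Theta)^2\le K(\Theta)\le2\eta^2e(\Theta)^2+2\varepsilon^6.\tag{12}$$
Moreover $\pi_n=p_\zeta\{1+O(\varepsilon^3)\}$ and $p_{G_n\Theta}=p_\Theta\{1+O(1/n)\}$. Lemma 2 and Jensen's inequality therefore give
$$F_n=\text{const}-K+O(\varepsilon^3),\qquad\sum_s\zeta_s\log c_{n,s}(G_n\Theta)\ge K(\Theta)-O(\varepsilon^3).\tag{13}$$

Let $T$ be the first time at which $|e(\Theta^{(k)})|\le\varepsilon/50$. Initially $\mathrm{KL}(\zeta\|\Theta)\le\log3$. While this holds, $\theta_1$ and $\theta_2$ are bounded below, so $h_s(n\theta_s)=1+O(1/n)$ for $s=1,2$. By (12) and (13), each step before $T$ then decreases $\mathrm{KL}(\zeta\|\Theta)$ by at least $\eta^2\varepsilon^2/10^4$. Hence $T=O(\varepsilon^{-2})$.

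The choice of $\eta$ makes $c_{n,3}(G_n\Theta)\le\kappa(a)$ on all of $\Omega$. So the inequality $n\theta_3\le x_3$ persists once it holds. Suppose that it fails at all times up to $T$, so that $h_3(n\theta_3)\ge1$ throughout. Since $p_2=(1-\varepsilon)p_1+\varepsilon p_3+O(\varepsilon^3)$, concavity gives
$$\log c_{n,2}\ge(1-\varepsilon)\log c_{n,1}+\varepsilon\log c_{n,3}-O(\varepsilon^3).$$
The quantity $\varepsilon\log(\theta_3/\theta_1)-\log(\theta_2/\theta_1)$, which starts at zero, thus increases by at most $O(\varepsilon^3)$ per step. At time $T$ it is at most $O(\varepsilon)$, while $|e|\le\varepsilon/50$ forces $\theta_2/\theta_1\le\frac13$. So $\theta_3=O(3^{-1/\varepsilon})$ and $n\theta_3\le x_3$, which is a contradiction.

Hence $n\theta_3^{(k)}\le x_3$ for all $k\ge T$. Since $F_n$ does not decrease, (12) and (13) give $|e(\Theta^{(k)})|\le\varepsilon/25+O(\varepsilon^2)$ for these $k$. Therefore $\theta_2^{(k)}\ge0.16-O(\varepsilon)$. $\square$

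## 7 Examples

Consider first the example of [1], with unit-variance normal components, means 2 and 4, and weights $0.65$ and $0.35$. The equilibria other than $\Theta^*$ are the two vertices. At these, the omitted component has $c_s$ equal to $0.65+0.35e^4\approx19.76$ and $0.35+0.65e^4\approx35.84$ respectively. The function $\kappa$ takes these values at $a\approx0.133$ and $a\approx0.120$. As a symmetric Dirichlet parameter decreases through these two thresholds, the large-sample number of fixed points changes from one to three and then to five. Global convergence holds exactly above the first threshold.

Next let $y\in\{1,\dots,m\}$ and $p_s(y)=(1-\varepsilon)/m+\varepsilon\mathbf 1\{y=s\}$, with equal true weights. By symmetry, the uniform vector $\xi$ on any nonempty proper subset is an equilibrium, and $c_s(\xi)$ has a common value off that subset. This value exceeds one, because $\sum_s\theta_s^*c_s(\xi)=\mathbb E(\xi\cdot\nu)^{-1}>1$, and it tends to one as $\varepsilon\to0$. For any $a<\frac12$ and small $\varepsilon$, Theorem 3 therefore gives $3^m-2^m$ fixed points, of which $2^m-1$ are attracting. These are the largest numbers that the theorem allows.

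## 8 Conclusion

Under the assumptions of [1], convergence from all starting values is decided by the inequalities (5). The EM algorithm revives an omitted component when $c_s>1$, whereas the variational algorithm needs $c_s>\kappa(a_s)$. This difference does not disappear as the sample grows. Any fixed interior starting value eventually avoids the resulting traps, but the sample size required can be exponential in the reciprocal of the smallest weight. We have not treated zero true weights, or the number of fixed points at degenerate traps.

## Appendix A

*Proof of Lemma 1.* We use the standard facts $\psi(z)=\log z-\frac1{2z}+O(z^{-2})$ and $0<\psi'(z)-\frac1z-\frac1{2z^2}=O(z^{-3})$. We also need the known inequality $Q=(\psi')^2+\psi''>0$ [13]. It follows from $Q(\infty)=0$ and
$$Q(z)-Q(z+1)=\frac2{z^2}\Big\{\psi'(z)-\frac1z-\frac1{2z^2}\Big\}>0 .$$
Thus $e^\psi$ is strictly convex, and its derivative increases to $1$. So $e^{\psi(z)}-z$ decreases from $0$ to $-\frac12$. Together with $h_s'(x)=\{1-x\psi'(a_s+x)\}/g_s(x)$, this gives (a).

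The function $\omega(z)=z-1/\psi'(z)$ has derivative $Q/(\psi')^2>0$ and limit $\frac12$. The sign of $h_s'(x)$ is that of $a_s-\omega(a_s+x)$, which is positive at $x=0$. This gives (b).

For (c), $\log\{xe^{-\psi(a+x)}\}$ is strictly decreasing in $a$, with derivative at most $\psi'(a)$ in absolute value. The supremum over $x$ is attained when $a<\frac12$. Finally, $\kappa(a)\ge ae^{-\psi(2a)}\to\infty$ as $a\to0$. $\square$

*Proof of Lemma 2.* We take the usual variational lower bound, divided by $n$ and shifted by a constant:
$$F_n(\Theta)=L_n(G_n\Theta)+\frac1n\sum_sb_s(n\theta_s),\qquad b_s(x)=\log\Gamma(a_s+x)-x\psi(a_s+x)+x .$$
Since $b_s'(x)=1-x\psi'(a_s+x)=O(1/(1+x))$, the second term is $O(n^{-1}\log n)$.

Let $\Theta^+=\Phi_n\Theta$, $\gamma_s=a_s+n\theta_s$ and $\gamma_s^+=a_s+n\theta_s^+$. Jensen's inequality with weights $r_{is}$ gives
$$L_n(G_n\Theta^+)-L_n(G_n\Theta)\ge\sum_s\theta_s^+\{\psi(\gamma_s^+)-\psi(\gamma_s)\}.$$
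Hence
$$n\{F_n(\Theta^+)-F_n(\Theta)\}\ge\sum_s\{\log\Gamma(\gamma_s^+)-\log\Gamma(\gamma_s)-\psi(\gamma_s)(\gamma_s^+-\gamma_s)\}.$$
Since $\psi'\ge1/(2n)$ on $(0,2n]$, the right-hand side is at least $n|\Theta^+-\Theta|^2/4$. $\square$

## Appendix B

*Proof of Lemma 3.* On the face in (a), Jensen's inequality gives
$$L(\Theta)-L(\xi)\le\log\sum_{s\notin B(\xi)}\theta_sc_s(\xi)\le0 .$$
Equality requires $\Theta\cdot\nu=\xi\cdot\nu$ almost surely, and hence $\Theta=\xi$. This face contains every point with the same support as $\xi$, and it is all of $\Omega$ if $B(\xi)=\emptyset$. This proves (a).

Apply the strong law to $L_n$ and $c_n$ at all positive rational vectors and at the finitely many equilibria. If $q>\Theta$ coordinatewise and $q$ is rational, then eventually $L_n(v_n)\le L_n(q)$ and $c_n(v_n)\ge c_n(q)$. Letting $q\downarrow\Theta$ and using monotone convergence gives (b). When $L(\Theta)>-\infty$ it also gives $\liminf c_{n,s}(v_n)\ge c_s(\Theta)$.

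In (c) we therefore have $c_s(\Theta)\le1$ on the support of $\Theta$, and $\sum\theta_sc_s(\Theta)=1$ forces equality. In (d), for each $t<1$ we eventually have $v_n\ge t\Theta$. Then $L_n(v_n)\ge L_n(\Theta)+\log t$ and $c_n(v_n)\le c_n(\Theta)/t$, which supply the reverse inequalities.

Since $L_n(\bar\Theta)\ge0=L(\Theta^*)$, parts (a) and (b) give $\bar\Theta\to\Theta^*$. As $\nu$ is bounded, $\Psi_n(\bar\Theta)\to\mathbb E\nu\nu^T$, which is positive definite. This proves (e). $\square$

## Appendix C

We prove (7). The variances may be infinite, so we use a change of measure in place of the central limit theorem.

Fix $K'>0$. The coordinates of $V$ are linearly independent, so $u\mapsto\mathbb E(uV)$ maps the bounded functions of $V$ onto $\mathbb R^m$. Choose a bounded $u$ with $\mathbb E(uV_s)=0$ for $s\in A$ and $\mathbb E(uV_s)=-K'$ for $s\notin A$. Since $\xi\cdot V=1$, we have $\mathbb Eu=0$.

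Put $M=8m$. For large $n$ and $s\notin A$, choose $\ell_s>0$, depending on $n$, so that $f_s=\min(1,V_s/\ell_s)$ has $\mathbb Ef_s^2=M/n$. Let $\pi=\prod_{s\notin A}(1-f_s)$, so that $\mathbb E(1-\pi)^2\le m^2M/n$. Let $\mathbb Q$ have density
$$q=\pi\,(1+u/\sqrt n)/N$$
with respect to the law of $V$, where $N$ is the normalising constant. For large $n$,
$$|N-1|\le(m\sqrt M+1)/\sqrt n,\qquad 0\le q\le2,\qquad\mathbb Eq^2=1+O(1/n).$$

For $s\notin A$ we have $V_s\ge\ell_sf_s$, so $\mathbb E(\pi V_s)\le\mathbb E\{(1-f_s)V_s\}\le c_s(\xi)-M\ell_s/n$. Also $\mathbb E(\pi uV)\to\mathbb E(uV)$ by dominated convergence. There is therefore a constant $C$, independent of $K'$, such that for large $n$
$$|\mathbb E_{\mathbb Q}V_s-1|\le\frac C{\sqrt n}\quad(s\in A),\qquad\mathbb E_{\mathbb Q}V_s\le c_s(\xi)-\frac{M\ell_s}n-\frac{K'-C}{\sqrt n}\quad(s\notin A).$$

Take $K'=K+C$. Since $q=0$ where $V_s\ge\ell_s$, we have $\mathbb E_{\mathbb Q}V_s^2\le2M\ell_s^2/n$. Chebyshev's inequality gives $\mathbb Q^n(Z_{n,s}>-K)\le2/M$ for each $s\notin A$. As $V_A$ is bounded, it also gives $\mathbb Q^n(|Z_{n,A}|>C_0)\le\frac14$ for some $C_0$ independent of $K$.

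The event (7) thus has $\mathbb Q^n$-probability at least $\frac12$. By Schwarz's inequality its true probability is at least $\frac14(\mathbb Eq^2)^{-n}$, which is bounded away from zero. So (7) occurs infinitely often with positive probability. That event is unchanged by finite permutations of the sample, and by the Hewitt–Savage zero–one law it has probability 1. $\square$
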